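\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\supp}{\operatorname{supp}}
\numberwithin{equation}{section}

\title{A Pairing Proof of the Recovery Guarantee for\\
Gradient Hard Thresholding Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient Hard Thresholding Pursuit (GraHTP) seeks a sparse minimizer of a
smooth function by taking a gradient step, keeping the largest coordinates
and, optionally, refitting them. Yuan, Li and Zhang proved that the iterates
approach any sparse target at a geometric rate, down to an error level set by
the gradient at the target. We give a shorter proof of their theorem, with its
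original constants. Each coordinate that thresholding wrongly discards is
paired with one that it wrongly keeps, and a scalar triangle inequality is
summed over the pairs. This handles the algorithm with and without refitting.
A few more lines recover, for general objectives, the sharper constants known
for least squares.
\end{abstract}

\section{Introduction}

Statistical models with more parameters than observations are commonly made
identifiable by assuming that few of the parameters are nonzero. Fitting such a
model leads to the problem
\begin{equation}\label{prob}
\min_{x\in\mathbb{R}^p} f(x) \quad \text{subject to} \quad \|x\|_0\le k,
\end{equation}
where $f$ is a differentiable loss and $1\le k\le p$.

Already for least squares, this problem is NP-hard \citep{Nat95}. Compressive
sensing has supplied greedy methods that succeed under a restricted isometry
property, among them iterative hard thresholding (IHT) \citep{BD09},
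compressive sampling matching pursuit \citep{NT09} and hard thresholding
pursuit (HTP) \citep{Fou11}. The shortest joint analysis of IHT and HTP that we
know is that of \citet[Theorem~6.18]{FR13}. The sharp constant for the
thresholding step was found by \citet{SL18} and by \citet{ZL23}.

These methods were then carried over to other losses. \citet{BRB13} extended
compressive sampling matching pursuit, and \citet{YLZ13} extended HTP and IHT
under the names GraHTP and FGraHTP; see also \citet{YLZ18}. The main result of
\citet{YLZ13}, their Theorem~2, bounds the distance from the iterates to an
arbitrary $\bar k$-sparse vector for every $k\ge\bar k$. Its proof adapts
\citet{Fou11} for GraHTP and uses a second argument, like that of
\citet{Fou12}, for FGraHTP. The analysis of \citet{JTK14} tolerates worse
conditioning, but takes $k$ to be a sufficiently large multiple of $\bar k$.
Recent work still relies on the thresholding estimates in these papers
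\citep{CM26,MZ26}.

\subsection{Our Contribution}

We prove both parts of Theorem~2 of \citet{YLZ13} from the following
observation. Suppose that the $k$ largest entries of $y=\bar x+r$ are selected,
where $\bar x$ is $k$-sparse. Every index $i$ in the support of $\bar x$ that
is missed can be given its own partner $j$, which is selected although
$[\bar x]_j=0$. Then
\[
|[\bar x]_i|\;\le\;|[r]_i|+|[y]_i|\;\le\;|[r]_i|+|[y]_j|\;=\;|[r]_i|+|[r]_j|.
\]
This line replaces the chain of norm estimates on a symmetric difference of
supports, which is the core of the analyses in \citet{Fou11}, \citet{FR13} and
\citet{YLZ13}. The complete proof uses no inner products, no Lipschitz bound on
the gradient, no quadratic inequality to be solved and no quoted result. It
retains the outline of \citet{FR13}; in \S\ref{ssect:compare} we say what is
borrowed and what has been removed.

\subsection{Notation}

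For $x\in\mathbb{R}^p$, an index set $J$ and an integer $m\ge0$, we write:
\begin{itemize}
\item $[x]_i$, $\|x\|$, $\supp(x)$: the $i$th entry, Euclidean norm and support
of $x$.
\item $\|x\|_0=|\supp(x)|$. We call $x$ $m$-sparse if $\|x\|_0\le m$.
\item $x_J$: the vector equal to $x$ on $J$ and to zero elsewhere.
\item $\supp(x,m)$: a set of exactly $\min\{m,p\}$ indices at which $x$ is
largest in magnitude. Ties are broken arbitrarily.
\item $x_m=x_{\supp(x,m)}$. Thus $\|x_J\|\le\|x_m\|$ whenever $|J|\le m$.
\item $\nabla_J f(x)=(\nabla f(x))_J$ and $\nabla_m f(x)=(\nabla f(x))_m$.
\end{itemize}

\subsection{Paper Organization}

The algorithms are recalled in \S\ref{sect:alg}. The theorem is stated in
\S\ref{sect:theory}, where its proof is also compared with earlier ones. Two
refinements follow in \S\ref{sect:app}, and \S\ref{sect:concl} concludes. The
whole proof of the theorem is in Appendices~\ref{app:step}--\ref{app:main}.

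\section{Gradient Hard Thresholding Pursuit}\label{sect:alg}

Fix a step-size $\eta>0$ and a $k$-sparse starting point $x^{(0)}$. For
$t=1,2,\dots$, GraHTP carries out three steps.
\begin{itemize}
\item[(\textbf{S1})] Descent:
$\tilde x^{(t)}=x^{(t-1)}-\eta\nabla f(x^{(t-1)})$.
\item[(\textbf{S2})] Selection: $F^{(t)}=\supp(\tilde x^{(t)},k)$.
\item[(\textbf{S3})] Debiasing: $x^{(t)}$ minimizes $f$ among the vectors
supported in $F^{(t)}$.
\end{itemize}
The fast variant FGraHTP replaces \textbf{S3} by
$x^{(t)}=(\tilde x^{(t)})_{F^{(t)}}$. For the least squares loss, the two
algorithms are HTP and IHT. The only consequence of minimality in \textbf{S3}
that we use is $\nabla_{F^{(t)}}f(x^{(t)})=0$.

\section{Theoretical Analysis}\label{sect:theory}

The hypothesis of \citet{YLZ13} is that a gradient step of size $\zeta$,
restricted to any small set of coordinates, is a contraction.

\begin{definition}[Condition $C(s,\zeta,\rho_s)$]
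Let $\zeta>0$ and $0<\rho_s<1$. The function $f$ satisfies Condition
$C(s,\zeta,\rho_s)$ if
\[
\|x-y-\zeta\nabla_G f(x)+\zeta\nabla_G f(y)\|\le\rho_s\|x-y\|
\]
whenever $x$ and $y$ are supported in a set $G$ of at most $s$ indices.
\end{definition}

For least squares with $\zeta=1$, this says that the restricted isometry
constant of order $s$ is at most $\rho_s$. A shorter step is an average of the
step of size $\zeta$ and no step at all, which gives the form in which we apply
the condition.

\begin{lemma}\label{lem:step}
Let $f$ satisfy Condition $C(s,\zeta,\rho_s)$. For $0\le\tau\le\zeta$ put
$q_\tau=1-\tau/\zeta+\rho_s\tau/\zeta$. If
$|J\cup\supp(x)\cup\supp(\bar x)|\le s$, then
\[
\|(x-\tau\nabla f(x)-\bar x)_J\|\le q_\tau\|x-\bar x\|
+\tau\|\nabla_J f(\bar x)\|.
\]
\end{lemma}
See Appendix~\ref{app:step} for the proof.

\subsection{Support Selection}

The next lemma concerns \textbf{S2} alone and does not involve $f$. We prove it
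in Appendix~\ref{app:pair}.

\begin{lemma}[Pairing]\label{lem:pair}
Let $\bar x$ be $k$-sparse with support $\bar F$. Let $y=\bar x+r$ and
$F=\supp(y,k)$. There are disjoint pairs $(i,j)$, one for each
$i\in\bar F\setminus F$, such that $j\in F\setminus\bar F$ and
\begin{equation}\label{eq:pair}
|[\bar x]_i|\le|[r]_i|+|[r]_j|.
\end{equation}
If $P$ is the set of paired indices, then every $x$ supported in $F$ satisfies
\begin{equation}\label{eq:master}
\|x-\bar x\|^2\le\|(x-\bar x)_F\|^2+2\|r_P\|^2.
\end{equation}
\end{lemma}

\begin{remark}
The factor $2$ cannot be reduced: equality holds for $k=1$, $\bar x=(2,0)$,
$y=(1,1)$ and $F=\{2\}$.
\end{remark}

\subsection{Sparse Recovery Performance}

\begin{theorem}[{\citealp[Theorem~2]{YLZ13}}]\label{thm:main}
Let $\bar x$ be any $\bar k$-sparse vector, where $\bar k\le k$. Suppose that
$f$ satisfies Condition $C(s,\zeta,\rho_s)$ with $s=2k+\bar k$, and that
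$0<\eta\le\zeta$. Put $\kappa=1-\eta/\zeta+(2-\eta/\zeta)\rho_s$.
\begin{itemize}
\item[(a)] If $\mu_1=\sqrt2\,\kappa/(1-\rho_s)<1$, then the iterates of GraHTP
obey, for all $t\ge0$,
\[
\|x^{(t)}-\bar x\|\le\mu_1^t\|x^{(0)}-\bar x\|
+\frac{2\eta+\zeta}{(1-\mu_1)(1-\rho_s)}\|\nabla_k f(\bar x)\|.
\]
\item[(b)] If $\mu_2=2\kappa<1$, then the iterates of FGraHTP obey, for all
$t\ge0$,
\[
\|x^{(t)}-\bar x\|\le\mu_2^t\|x^{(0)}-\bar x\|
+\frac{2\eta}{1-\mu_2}\|\nabla_s f(\bar x)\|.
\]
\end{itemize}
\end{theorem}

The original statement assumes $\eta<\zeta$. Requiring $\eta>0$ loses nothing,
since each of $\mu_1<1$ and $\mu_2<1$ forces it.

The proof, in Appendix~\ref{app:main}, bounds each term of \eqref{eq:master} by
Lemma~\ref{lem:step}. The two algorithms differ only in the first term. On
$F^{(t)}$, the iterate of FGraHTP agrees with a gradient step from $x^{(t-1)}$,
while the iterate of GraHTP agrees with a gradient step from itself.

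\subsection{Comparison with Earlier Proofs}\label{ssect:compare}

The proof of \citet{YLZ13} consists of four separate arguments.
\begin{enumerate}
\item \emph{Selection.} It compares the norms of $\tilde x^{(t)}$ on
$\supp(\bar x)$ and on $F^{(t)}$, cancels the intersection, estimates one side
from above and the other from below, and recombines them on the symmetric
difference. \citet{Fou11} and \citet{FR13} do the same. Here we square and sum
\eqref{eq:pair}.
\item \emph{Change of step-size.} It passes from $\zeta$ to $\eta$ through a
separately derived Lipschitz bound on the gradient. Here this is absorbed in
the identity that proves Lemma~\ref{lem:step}, and the resulting factor
$q_\eta$ is at most $\kappa$.
\item \emph{Debiasing.} It expands an inner product, applies the
Cauchy--Schwarz inequality and divides by a norm. Here this is the case
$\tau=\zeta$ of Lemma~\ref{lem:step}.
\item \emph{FGraHTP.} It starts afresh, with an auxiliary vector and a best
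approximation argument. That argument is itself short, but it becomes
unnecessary once \eqref{eq:master} is available.
\end{enumerate}

The last two economies are due to \citet{FR13}, for least squares with unit
step-size. They split the squared error into its parts on and off $F^{(t)}$ for
both algorithms, and insert the vanishing gradient in the case of HTP. Relative
to their proof, we dispense with the symmetric difference argument and with the
quadratic inequality that they solve for HTP. The latter earns them a better
constant, which Proposition~\ref{prop:htp} obtains from a triangle inequality
in the plane.

Other ingredients also have precedents. With the symmetric difference in place
of $P$, inequality \eqref{eq:master} is implicit in \citet{Fou11}, and it
follows from \citet[Lemma~2.1]{ZL23}. Comparing one index inside the true
support with one outside is how \citet{Fou11} counts the iterations of HTP,
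once the error bound is known. \citet[Theorem~3.1]{PW11} make a similar
comparison for Count-Sketch. The averaging in Lemma~\ref{lem:step} is the usual
relaxation of a contraction. What we add is to make the comparison along
disjoint pairs, so that it proves the error bound itself.

One might instead bound the error of the truncated vector and then quote a
debiasing lemma, as \citet{MZ26} do. This puts the factor $(1+\sqrt5)/2$ where
part~(a) has $\sqrt2$, so it does not give part~(a) for small $\rho_s$.

\section{Applications}\label{sect:app}

The two lemmas also yield the sharper constants of the least squares
literature. Nothing in this section is needed for Theorem~\ref{thm:main}.
Throughout, $\bar x$ is $\bar k$-sparse, $\bar k\le k$ and $0<\eta\le\zeta$.

\subsection{The Golden Ratio Bound for FGraHTP}

\begin{proposition}\label{prop:iht}
Let $\varphi=(1+\sqrt5)/2$. Under Condition $C(s,\zeta,\rho_s)$ with
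$s=2k+\bar k$, each iteration of FGraHTP satisfies
\[
\|x^{(t)}-\bar x\|\le\varphi\,q_\eta\|x^{(t-1)}-\bar x\|
+\varphi\,\eta\|\nabla_{k+\bar k}f(\bar x)\|.
\]
\end{proposition}

The constant $\varphi$ is that of \citet{SL18} and \citet{ZL23}, who find it by
solving an extremal problem; the former also improve it when $k>\bar k$. In
Appendix~\ref{app:iht} it comes from completing one square for each pair. For
$\eta=\zeta$ the bound contracts when $\rho_s<1/\varphi\approx0.618$, whereas
Theorem~\ref{thm:main}(b) needs $\rho_s<1/2$.

\subsection{The HTP Threshold for GraHTP}

The pairs occupy at most $2\bar k$ coordinates, however large $k$ is. For
GraHTP this lowers the order of the condition.

\begin{proposition}\label{prop:htp}
Under Condition $C(s,\zeta,\rho_s)$ with $s=k+2\bar k$, each iteration of
GraHTP satisfies
\[
\|x^{(t)}-\bar x\|\le\sqrt{\frac{2}{1-\rho_s^2}}
\Bigl(q_\eta\|x^{(t-1)}-\bar x\|+\eta\|\nabla_{2\bar k}f(\bar x)\|\Bigr)
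+\frac{\zeta\|\nabla_k f(\bar x)\|}{1-\rho_s}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:htp}. For $\eta=\zeta$ the bound contracts
when $\rho_s<1/\sqrt3$. This is the threshold of \citet{Fou11} for HTP, whereas
Theorem~\ref{thm:main}(a) needs $\rho_s<\sqrt2-1$.

\section{Conclusion}\label{sect:concl}

The recovery guarantees for GraHTP and FGraHTP rest on two facts. A restricted
gradient step contracts, and each target coordinate lost by thresholding is
bounded by two coordinates of the error before thresholding. Since the pairs
can be chosen disjoint, these scalar bounds add up to the theorem of
\citet{YLZ13}.

\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
\begin{proof}
With $\theta=\tau/\zeta\in[0,1]$,
\[
x-\tau\nabla f(x)-\bar x=(1-\theta)(x-\bar x)
+\theta\bigl(x-\bar x-\zeta\nabla f(x)+\zeta\nabla f(\bar x)\bigr)
-\tau\nabla f(\bar x).
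\]
Restrict to $J$ and use the triangle inequality. The middle term contributes at
most $\theta\rho_s\|x-\bar x\|$, by Condition $C(s,\zeta,\rho_s)$ on the set
$G=J\cup\supp(x)\cup\supp(\bar x)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pair}}\label{app:pair}
\begin{proof}
Since $|\bar F|\le|F|$, each $i\in\bar F\setminus F$ can be given its own
$j\in F\setminus\bar F$. As $j$ is selected, $i$ is not, and $[\bar x]_j=0$, we
have $|[y]_i|\le|[y]_j|=|[r]_j|$. Now $[\bar x]_i=[y]_i-[r]_i$ gives
\eqref{eq:pair}. For $x$ supported in $F$,
\[
\|x-\bar x\|^2-\|(x-\bar x)_F\|^2=\sum_{i\in\bar F\setminus F}[\bar x]_i^2
\le\sum_{(i,j)}2\bigl([r]_i^2+[r]_j^2\bigr)=2\|r_P\|^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $e_t=\|x^{(t)}-\bar x\|$. Fix $t\ge1$ and write $F=F^{(t)}$,
$U=F\cup\supp(\bar x)$ and $r=\tilde x^{(t)}-\bar x$. We have $P\subseteq U$,
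$|U\cup\supp(x^{(t-1)})|\le s$ and
$\kappa-q_\eta=2(1-\eta/\zeta)\rho_s\ge0$. So, for either algorithm,
Lemmas~\ref{lem:pair} and~\ref{lem:step} give
\begin{equation}\label{eq:both}
e_t^2\le\|(x^{(t)}-\bar x)_F\|^2+2\|r_U\|^2,\qquad
\|r_U\|\le\kappa e_{t-1}+\eta\|\nabla_U f(\bar x)\|.
\end{equation}

\textbf{Part (a).} Since $\nabla_F f(x^{(t)})=0$, Lemma~\ref{lem:step} with
$x=x^{(t)}$, $J=F$ and $\tau=\zeta$ yields
\begin{equation}\label{eq:debias}
\|(x^{(t)}-\bar x)_F\|\le\rho_s e_t+\zeta\|\nabla_k f(\bar x)\|.
\end{equation}
Also $\|\nabla_U f(\bar x)\|\le\sqrt2\|\nabla_k f(\bar x)\|$, because $U$ is a
union of two sets of size at most $k$. Taking square roots in \eqref{eq:both},
with $\sqrt{a^2+b^2}\le a+b$ for $a,b\ge0$, we get
\[
e_t\le\rho_s e_t+\sqrt2\,\kappa e_{t-1}+(2\eta+\zeta)\|\nabla_k f(\bar x)\|,
\]
that is,
$e_t\le\mu_1e_{t-1}+(2\eta+\zeta)\|\nabla_k f(\bar x)\|/(1-\rho_s)$.

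\textbf{Part (b).} Here $(x^{(t)}-\bar x)_F=r_F$, so \eqref{eq:both} gives
$e_t\le\sqrt3\|r_U\|\le\mu_2e_{t-1}+2\eta\|\nabla_s f(\bar x)\|$.

Both claims follow, because $e_t\le\mu e_{t-1}+\beta$ with $0\le\mu<1$ and
$\beta\ge0$ iterates to $e_t\le\mu^te_0+\beta/(1-\mu)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:iht}}\label{app:iht}
\begin{proof}
Keep the notation of Appendix~\ref{app:main}. The vector $x^{(t)}-\bar x$
equals $r$ on $F$ and $-\bar x$ elsewhere. By \eqref{eq:pair}, a pair $(i,j)$
with $a=|[r]_i|$ and $b=|[r]_j|$ contributes to $e_t^2$ at most
\[
(a+b)^2+b^2=\varphi^2(a^2+b^2)-(\varphi a-b)^2/\varphi\le\varphi^2(a^2+b^2).
\]
An unpaired index $j\in F$ contributes $[r]_j^2$, and indices outside $U$
contribute nothing. Hence $e_t\le\varphi\|r_U\|$. Apply Lemma~\ref{lem:step}
with $x=x^{(t-1)}$, $J=U$ and $\tau=\eta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:htp}}\label{app:htp}
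\begin{proof}
Keep the same notation. Since $|P\cup\supp(\bar x)|\le2\bar k$,
Lemma~\ref{lem:step} applies with $s=k+2\bar k$ and gives
\[
\|r_P\|\le q_\eta e_{t-1}+\eta\|\nabla_{2\bar k}f(\bar x)\|.
\]
Inequality \eqref{eq:debias} still holds, as it involves at most $k+\bar k$
indices. Put $m=\sqrt2\|r_P\|$, $\varepsilon=\zeta\|\nabla_k f(\bar x)\|$ and
$c=m/\sqrt{1-\rho_s^2}$, so that the vector $(\rho_sc,m)\in\mathbb{R}^2$ has
length $c$. It suffices to show that $e_t\le c+\varepsilon/(1-\rho_s)$. This is
clear if $e_t\le c$. Otherwise it follows from \eqref{eq:master},
\eqref{eq:debias} and the triangle inequality:
\[
e_t\le\|(\rho_se_t+\varepsilon,\,m)\|\le c+\rho_s(e_t-c)+\varepsilon.\qedhere
\]
\end{proof}

\end{document}
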